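# The Exact Number of Worlds Needed to Represent Relative Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an irreflexive, orderly, qualitative likelihood relation on a finite algebra with $n$ atoms, under which every nonempty set is more likely than the empty set. Halpern showed that such a relation is induced by a partial preorder on worlds if every atom contains $2^{n^n}$ worlds, and left open how many are really needed. We answer this for every $n\ge 1$. In the worst case, exactly
$$\binom{n}{\lfloor n/2\rfloor}+\Big\lfloor\frac{n-1}{2}\Big\rfloor$$
worlds are needed in total, and exactly $\binom{n-1}{\lfloor (n-1)/2\rfloor}$ in a single atom. The first formula comes from an exact Sperner-type theorem for antimatroids. For a finite set of primitive propositions, we deduce optimal bounds on model size, in terms of the number of propositions, for the logic of relative likelihood and for preferential consequence relations.

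## 1. Introduction

A *partial preorder* $\succeq$ on a set of worlds can be read as a comparison of likelihood in which some worlds are left incomparable. Building on Lewis (1973), Halpern (1997) lifted such a preorder to a relation $\succ^s$ on sets of worlds. In the finite case, $U\succ^s V$ says that $U$ is nonempty and that each world of $V$ is strictly less likely than some world of $U$. His central result, Theorem 2.10(b) of that paper, goes in the opposite direction. It says that a relation on a finite algebra with a few natural properties has the form $\succ^s$. From this he obtains a complete axiomatization of relative likelihood.

The representation theorem needs many worlds that the algebra cannot tell apart. If there are $n$ atoms, each is assumed to contain at least $2^{n^n}$ worlds. Halpern showed that one world per atom is not always enough, and left the necessity of his bound unresolved.

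We determine the exact requirement. Let
$$N(n)=\binom{n}{\lfloor n/2\rfloor}+\Big\lfloor\frac{n-1}{2}\Big\rfloor,\qquad b(n)=\binom{n-1}{\lfloor (n-1)/2\rfloor}.$$
We prove that every relation on an algebra with $n$ atoms that can be represented at all can be represented with at most $N(n)$ worlds, at most $b(n)$ of them in each atom. For every $n$, there is a relation for which neither number can be lowered. The first values are as follows.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $N(n)$ | 1 | 2 | 4 | 7 | 12 | 22 | 38 | 73 |
| $b(n)$ | 1 | 1 | 2 | 3 | 6 | 10 | 20 | 35 |

Later work in choice theory already improves on Halpern's bound, once it is translated. The relations in question correspond to antimatroids, and a theorem of Danilov and Koshevoy (2005) identifies the worlds of a smallest representation with the *paths* of the antimatroid. The bound $b(n)$ follows quickly from this description and Sperner's theorem. For the total, a theorem of Kleitman (1976) on union-free families gives the upper bound $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$. No bound for union-free families can give the exact answer, however, because such families can exceed the middle binomial coefficient by an exponentially large amount.

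Our main contribution is the upper bound $N(n)$: for paths of an antimatroid, the largest possible excess is $\lfloor (n-1)/2\rfloor$. We prove it by solving a more general problem, in which paths are counted across a nested sequence of antimatroids.

Section 2 develops the representation theorem, and Section 3 applies it to the logic of relative likelihood and to default reasoning. Section 4 compares the results with earlier work, and Section 5 concludes. The longer proofs are collected in Appendix A.

## 2. From Orders on Sets of Worlds Back to Preorders on Worlds

Let $\succeq$ be a partial preorder, that is, a reflexive and transitive relation, on a set $W$. Write $u\succ v$ if $u\succeq v$ holds and $v\succeq u$ fails. We use Halpern's lifting, which applies whether or not $W$ is finite.

**Definition 2.1:** A world $u$ *dominates* $V\subseteq W$ if no $v\in V$ satisfies $v\succ u$. The relation $U\succ^s V$ holds if $U\neq\emptyset$ and every $v\in V$ has some $u\in U$ that dominates $V$ and satisfies $u\succ v$. ∎

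Let $\mathcal F$ be an algebra of subsets of a nonempty set $W$. Call a relation $\rhd$ on $\mathcal F$ *admissible* if it has the following four properties.

- It is *irreflexive*.
- It is *orderly*: if $U\rhd V$, $U\subseteq U'$, and $V'\subseteq V$, then $U'\rhd V'$.
- It is *qualitative*: if $(V_1\cup V_2)\rhd V_3$ and $(V_1\cup V_3)\rhd V_2$, then $V_1\rhd(V_2\cup V_3)$.
- It satisfies $U\rhd\emptyset$ for every nonempty $U$.

Every relation $\succ^s$ has the first three properties (Halpern, 1997, Proposition 2.5(c)), and has the fourth by definition. The fourth is not listed in Halpern's Theorem 2.10(b), but the empty relation shows that it has to be assumed there too. Transitivity follows from the second and third (Halpern, 1997, Lemma 2.4).

Until Example 2.9, $\mathcal F$ is finite. We let $E$ be its set of atoms and identify $\mathcal F$ with $2^E$. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X-\{x\}$, and we drop the braces around a singleton next to $\rhd$.

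**Definition 2.2:** A *representation* of $\rhd$ consists of a set $W'$ of worlds, a surjection $h:W'\to E$, and a partial preorder on $W'$ such that, for all $U,V\subseteq E$,
$$U\rhd V\quad\text{iff}\quad h^{-1}(U)\succ^s h^{-1}(V).$$
It is a representation *on $W$* if $W'=W$ and $h$ sends each world to the atom containing it. ∎

Thus a representation on $W$ is a partial preorder on $W$ for which $\rhd$ and $\succ^s$ agree on $\mathcal F$. Only admissible relations have representations.

To count worlds, we pass to set systems. An *antimatroid* on a finite set $E$ is a family $\mathcal A\subseteq 2^E$ that contains $\emptyset$, is closed under unions, and is such that every nonempty $X\in\mathcal A$ has an element $x$ with $X-x\in\mathcal A$. Its members are called *feasible*. We do not require $E$ to be feasible. A *path* is a feasible set $P$ that has exactly one element $e$ with $P-e$ feasible, and this element is its *end*. The following facts are standard (see Korte, Lovász, & Schrader, 1991).

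**Lemma 2.3:** *Let $\mathcal A$ be an antimatroid.*

*(a) The paths with end $e$ are exactly the minimal feasible sets containing $e$.*

*(b) If $P$ is a path with end $e$, then the ends of the paths properly contained in $P$ are exactly the elements of $P-e$.*

*(c) If $\mathcal B\subseteq\mathcal A$ is an antimatroid, then every path of $\mathcal A$ that belongs to $\mathcal B$ is a path of $\mathcal B$.*

**Proof:** Given in Appendix A. ∎

For an admissible relation $\rhd$, define
$$\mathcal A_\rhd=\{X\subseteq E:\text{ there is no }a\in X\text{ with }(E-X)\rhd a\}.$$

**Lemma 2.4:** *The map $\rhd\mapsto\mathcal A_\rhd$ is a bijection from the admissible relations on $2^E$ to the antimatroids on $E$ in which $E$ is feasible. Its inverse is given by*
$$U\rhd V\quad\text{iff}\quad U\ne\emptyset\text{ and }U\cap(P-e)\ne\emptyset\text{ for every path }P\text{ with end }e\in V.\tag{1}$$

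**Proof:** Given in Appendix A. ∎

Formula (1) suggests how to build a representation. Choose a map $\ell$ from a set $W'$ onto the set of paths. Let $h(w)$ be the end of $\ell(w)$, and put $u\succeq v$ if $\ell(u)\subseteq\ell(v)$. We call this the *path construction*. Both the construction and its minimality are due, in the language of choice functions, to Danilov and Koshevoy (2005). We need the following form of their result.

**Proposition 2.5:** *Let $\rhd$ be admissible on $2^E$, and let $h:W'\to E$ be a surjection. Some partial preorder makes $(W',h)$ a representation of $\rhd$ iff, for each $a\in E$, the set $h^{-1}(a)$ has at least as many elements as $\mathcal A_\rhd$ has paths with end $a$.*

**Proof:** Given in Appendix A. ∎

The question is now how many paths an antimatroid can have. The following family turns out to be extremal. Up to complementation and renumbering, it is the family of convex geometries that Knauer and Trotter (2023) used to separate notions of dimension.

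**Example 2.6:** Let $E=\{1,\dots,n\}$. Define the *gap* of a nonempty $X\subseteq E$ to be $\max X-|X|$. For $0\le j<n$, let $\mathcal G_j$ consist of $\emptyset$ and the sets with gap at most $j$.

If $\max X\ge\max Y$, then the gap of $X\cup Y$ is at most that of $X$. From a set with at least two elements, deleting the maximum does not increase the gap, while deleting any other element increases it by one. Hence $\mathcal G_j$ is an antimatroid containing $E$. Its paths are the sets with gap exactly $j$, together with the singletons $\{1\},\dots,\{j\}$, and the end of each path is its maximum.

There are $\binom{t-1}{j}$ sets with maximum $t$ and gap $j$. Summing over $t$ gives $\binom n{j+1}$ sets with gap $j$. So $\mathcal G_j$ has $\binom n{j+1}+j$ paths, of which $\binom{n-1}{j}$ have end $n$.

For $n=3$ and $j=1$, the paths are $\{1\},\{2\},\{1,3\},\{2,3\}$. The path construction then gives the four-world structure of Halpern's Example 3.3. ∎

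To bound the number of paths by induction, we split an antimatroid according to whether a set contains a given element. This produces two nested antimatroids, so we state the result for nested sequences. A *$k$-tower* on $E$ is a sequence $T=(\mathcal A_1,\dots,\mathcal A_k)$ of antimatroids on $E$ with $\mathcal A_1\subseteq\dots\subseteq\mathcal A_k$. Let $\mathcal P(T)$ be the family of sets that are paths of at least one $\mathcal A_i$, and let $p(T)=|\mathcal P(T)|$.

**Theorem 2.7:** *Let $1\le k\le n$ and $m=\lfloor(n-k)/2\rfloor$. The maximum of $p(T)$ over all $k$-towers on an $n$-element set is*
$$f(n,k)=m+\sum_{i=m+1}^{m+k}\binom ni .$$
*In particular, the maximum number of paths of an antimatroid on $n$ elements is $f(n,1)=N(n)$.*

**Proof:** By Example 2.6, the tower $(\mathcal G_m,\dots,\mathcal G_{m+k-1})$ attains this value. The upper bound is proved in Appendix A. ∎

We can now state the sharp form of Halpern's theorem.

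**Theorem 2.8:** *Let $\mathcal F$ be a finite algebra of subsets of $W$ with $n\ge1$ atoms.*

*(a) Every admissible relation on $\mathcal F$ has a representation with at most $N(n)$ worlds, at most $b(n)$ of which are mapped to any one atom. Some admissible relation on $\mathcal F$ has no representation with fewer than $N(n)$ worlds.*

*(b) All admissible relations on $\mathcal F$ have representations on $W$ iff every atom of $\mathcal F$ has at least $b(n)$ elements.*

**Proof:** Let $\rhd$ be admissible and let $a\in E$. As $P$ ranges over the paths of $\mathcal A_\rhd$ with end $a$, the sets $P-a$ form an antichain of subsets of $E-a$, by Lemma 2.3(a). By the theorem of Sperner (1928), an antichain of subsets of an $(n-1)$-element set has at most $b(n)$ members. There is at least one such path, since $E$ is feasible. By Theorem 2.7, there are at most $N(n)$ paths altogether. Proposition 2.5 now gives the first assertion of (a) and the "if" direction of (b).

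For the remaining assertions, choose any atom $a$ and number the atoms so that $a$ is the $n$th. By Lemma 2.4, there is an admissible $\rhd$ with $\mathcal A_\rhd=\mathcal G_{\lfloor(n-1)/2\rfloor}$. By Example 2.6 and Proposition 2.5, every representation of $\rhd$ has at least $N(n)$ worlds and maps at least $b(n)$ of them to $a$. ∎

The restriction to finite algebras is essential for representations on $W$. Without it, no lower bound on the sizes of the nonempty sets is sufficient.

**Example 2.9:** Let $C$ be a nonempty set of any cardinality. Let $W=\mathbb Z\times C$, and let $\mathcal F$ consist of the sets $Z\times C$ with $Z\subseteq\mathbb Z$. Give $Z\times C$ rank 3 if $Z$ is unbounded above, rank 2 if $Z$ is infinite and bounded above, rank 1 if $Z$ is finite and nonempty, and rank 0 if $Z$ is empty. Put $U\rhd V$ if $U$ has greater rank than $V$. The rank of a union of two sets is the greater of their ranks, so $\rhd$ is admissible.

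Suppose that $\rhd$ agrees with $\succ^s$ on $\mathcal F$, and let $V=\{-1,-2,\dots\}\times C$. Since $W\rhd V$, some world $(z,c)$ dominates $V$. But $V\rhd\{z\}\times C$, so some $v\in V$ satisfies $v\succ(z,c)$. This is a contradiction. ∎

## 3. Small Structures for the Logic of Relative Likelihood

Fix a set $\Phi$ of $q$ primitive propositions, where $q$ is finite. The language $\mathcal L$ consists of the Boolean combinations of formulas $\varphi\gg\psi$ with $\varphi$ and $\psi$ propositional. A *preferential structure* is a preordered set of worlds, each carrying a truth assignment to $\Phi$. It satisfies $\varphi\gg\psi$ if $[\![\varphi]\!]\succ^s[\![\psi]\!]$, where $[\![\varphi]\!]$ is the set of worlds at which $\varphi$ is true.

Write $K\varphi$ for $\neg(\neg\varphi\gg\mathit{false})$. Halpern's system AX has modus ponens and the following axioms.

L1. Every instance in $\mathcal L$ of a propositional tautology

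L2. $\neg(\varphi\gg\varphi)$

L3. $((\varphi_1\vee\varphi_2)\gg\varphi_3)\wedge((\varphi_1\vee\varphi_3)\gg\varphi_2)\Rightarrow(\varphi_1\gg(\varphi_2\vee\varphi_3))$

L4. $K(\varphi\Rightarrow\varphi')\wedge K(\psi'\Rightarrow\psi)\wedge(\varphi\gg\psi)\Rightarrow(\varphi'\gg\psi')$

Gen. $K\varphi$, whenever $\varphi$ is a propositional tautology

We allow the structure with no worlds, since AX does not prove $\mathit{true}\gg\mathit{false}$. Halpern's Theorem 3.1 says that AX is sound and complete for preferential structures. Theorem 2.8 tells us exactly how far their size can be restricted.

**Theorem 3.1:** *For $q$ primitive propositions, AX is sound and complete with respect to the preferential structures that have at most $N(2^q)$ worlds and at most $b(2^q)$ worlds per truth assignment. Completeness fails if either bound is lowered, even if the other is dropped.*

**Proof:** Given in Appendix A. ∎

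For $q=1,2,3,4$, the number of worlds required is therefore $2$, $7$, $73$, and $12877$. These bounds depend on the vocabulary only, and the formulas that attain them may be very long.

The same number governs default reasoning. A finite structure satisfies the default $\psi\to\varphi$ if $\varphi$ holds at all $\succ$-maximal worlds of $[\![\psi]\!]$. For a finite $\Phi$, Kraus, Lehmann, and Magidor (1990) showed that the sets of defaults defined by finite structures are exactly the *preferential consequence relations*, that is, the sets closed under their system P.

**Corollary 3.2:** *Every preferential consequence relation over $q$ primitive propositions is defined by a structure with at most $N(2^q)$ worlds, and some such relation is defined by no smaller structure.*

**Proof:** The two operators are interdefinable (compare Halpern, 1997, Section 4). In a finite structure, $\psi\to\varphi$ holds iff $K\neg\psi$ or $(\psi\wedge\varphi)\gg(\psi\wedge\neg\varphi)$ holds. Conversely, $\varphi\gg\psi$ holds iff $(\varphi\vee\psi)\to\neg\psi$ holds and $\varphi\to\mathit{false}$ fails. So two finite structures satisfy the same defaults iff they satisfy the same formulas of $\mathcal L$.

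Since $\Phi$ is finite, the $\mathcal L$-theory of a structure is determined by a single formula. Applying Theorem 3.1 to that formula gives the upper bound. For the lower bound, Theorem 3.1 supplies a formula with a finite model but with no model having fewer than $N(2^q)$ worlds. Take the defaults satisfied by that finite model. ∎

## 4. Related Work

The earlier work falls into two groups, one on representation theorems and one on extremal set theory.

The lifting $\succ^s$, the system AX, and the question about cardinality all come from Halpern (1997). The qualitative property is due to Friedman and Halpern (2001). Halpern labels worlds by trees of atoms, which accounts for the size of his bound. He also reports a proof of completeness by Lehmann that uses the representation theorem of Kraus et al. (1990). The states in that construction are pairs consisting of a truth assignment and a formula, so it already gives a bound that is singly exponential in the number of truth assignments.

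The complements of the feasible sets of an antimatroid form a *convex geometry* (Edelman & Jamison, 1985), and the complements of the paths are its *copoints*, or meet-irreducible closed sets. Koshevoy (1999) related convex geometries to path-independent choice functions, and Marti and Pinosio (2020) extended this to a duality with nonmonotonic consequence relations. Lemma 2.4 is the finite correspondence, written in terms of $\rhd$.

The closest earlier result is in Section 7 of Danilov and Koshevoy (2005). They rationalize a path-independent choice function by ordering its copoints, which they call pieces, and show that no rationalization is smaller. We claim no novelty for Lemma 2.4 or Proposition 2.5, and prove them to keep the paper self-contained. They describe the smallest representation of a given relation. Theorem 2.7 says how large that representation can be. In their terms, it says that the canonical rationalization of a choice function on $n$ alternatives has at most $N(n)$ points, and that this is attained. We know of no earlier determination of this maximum.

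Turning to extremal set theory, a family is *union-free* if it has no three distinct members $X,Y,Z$ with $X\cup Y=Z$. The paths of an antimatroid form such a family. Kleitman (1976) proved that a union-free family of subsets of an $n$-element set has at most $(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ members. Together with the examples of Knauer and Trotter (2023), this yields the leading asymptotic term of $N(n)$.

A standard construction shows the limit of that approach. Let $r=\lfloor n/2\rfloor$. Take all $r$-subsets of $\{1,\dots,n\}$, and all $(r-1)$-subsets whose sum lies in a fixed residue class modulo $n$. No two of the smaller sets have a union of size $r$, so the family is union-free. For a suitable residue it has at least $\binom nr+\frac1n\binom n{r-1}$ members, which for large $n$ exceeds $N(n)$ by an exponential amount.

The binomial sum in Theorem 2.7 is the bound of Erdős (1945) for a union of $k$ antichains. Our splitting of a $k$-tower into towers of lengths $k+1$ and $k-1$ follows the construction of symmetric chains by de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk (1951). That splitting alone overcounts paths. To obtain the exact value, we also track the number of feasible singletons and a structural consequence of equality.

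## 5. Conclusion

For a finite algebra with $n$ atoms, the worst-case cost of representing an admissible relation by a partial preorder is exactly $N(n)$ worlds, and the exact replacement for Halpern's threshold $2^{n^n}$ is $b(n)$. For total preorders, one world per truth assignment is enough (Halpern, 1997, Proposition 3.4). Allowing incomparable worlds therefore raises the required number of worlds from $2^q$ to $N(2^q)$ when there are $q$ primitive propositions.

## Appendix A. Proofs

Each result is restated before its proof.

**Lemma 2.3:** *Let $\mathcal A$ be an antimatroid. (a) The paths with end $e$ are exactly the minimal feasible sets containing $e$. (b) If $P$ is a path with end $e$, then the ends of the paths properly contained in $P$ are exactly the elements of $P-e$. (c) If $\mathcal B\subseteq\mathcal A$ is an antimatroid, then every path of $\mathcal A$ that belongs to $\mathcal B$ is a path of $\mathcal B$.*

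**Proof:** By repeated deletion, every feasible $P$ is the last term of a sequence of feasible sets $\emptyset=P_0\subset\dots\subset P_t$ with $|P_i|=i$. In particular, an antimatroid other than $\{\emptyset\}$ contains a singleton. If $Q$ is a feasible proper subset of $P$, the feasible sets $Q\cup P_i$ pass from $Q$ to $P$, gaining at most one element at a time. Hence $Q$ is contained in a feasible set $P-y$ with $y\in P$.

It follows that every feasible proper subset of a path $P$ with end $e$ lies in $P-e$. So $P$ is a minimal feasible set containing $e$. Conversely, if $P$ is a minimal feasible set containing $e$, no element other than $e$ can be deleted, so $P$ is a path with end $e$. This proves (a) and one inclusion in (b). For the other inclusion, if $y\in P-e$, then the feasible set $P-e$ contains a minimal feasible set containing $y$.

In (c), at least one element can be deleted within $\mathcal B$, and at most one can be, because $\mathcal B\subseteq\mathcal A$. ∎

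**Lemma 2.4:** *The map $\rhd\mapsto\mathcal A_\rhd$ is a bijection from the admissible relations on $2^E$ to the antimatroids on $E$ in which $E$ is feasible. Its inverse is given by (1).*

**Proof:** Let $\rhd$ be admissible. If $U\rhd V$ and $U\rhd V'$, then orderliness gives $(U\cup V')\rhd V$ and $(U\cup V)\rhd V'$, so $U\rhd(V\cup V')$. We refer to this as the union property.

We first show that
$$U\rhd V\quad\text{iff}\quad U\neq\emptyset\text{ and }(U-a)\rhd a\text{ for all }a\in V.\tag{2}$$
Suppose $U\rhd V$. Then $U\ne\emptyset$, since otherwise orderliness would give $\emptyset\rhd\emptyset$. For $a\in V$, orderliness gives $((U-a)+a)\rhd a$, and the qualitative property with $V_2=V_3=\{a\}$ gives $(U-a)\rhd a$. The converse follows from orderliness and the union property if $V\neq\emptyset$, and from the fourth condition of admissibility if $V=\emptyset$.

Next we show that, for $a\notin Y$,
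$$Y\rhd a\text{ fails}\quad\text{iff}\quad\text{some }X\in\mathcal A_\rhd\text{ contains }a\text{ and is disjoint from }Y.\tag{3}$$
If such an $X$ exists, then $Y\rhd a$ would imply $(E-X)\rhd a$, which is false. Conversely, suppose $Y\rhd a$ fails. Let $D=\{c\in E:Y\rhd c\}$ and $X=E-(Y\cup D)$, so that $a\in X$. Suppose some $c\in X$ had $(Y\cup D)\rhd c$. Since $c\notin D$, the set $D$ would be nonempty. The union property gives $Y\rhd D$, and hence $(Y+c)\rhd D$. The qualitative property then gives $Y\rhd(D+c)$, so $c\in D$, a contradiction. Thus $X\in\mathcal A_\rhd$.

The family $\mathcal A_\rhd$ contains $\emptyset$, contains $E$ by (2), and is closed under unions by orderliness. Let $X$ be a nonempty member, and let $X'$ be maximal among the members properly contained in $X$. Suppose $X-X'$ has distinct elements $a$ and $c$, and put $Y=E-X$. If $(Y+a)\rhd c$ failed, (3) would give $Z\in\mathcal A_\rhd$ with $c\in Z\subseteq X-a$, and $X'\cup Z$ would contradict the maximality of $X'$. So $(Y+a)\rhd c$, and symmetrically $(Y+c)\rhd a$. Hence $Y\rhd\{a,c\}$, so $Y\rhd a$, contradicting $X\in\mathcal A_\rhd$. Therefore $|X-X'|=1$, and $\mathcal A_\rhd$ is an antimatroid.

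Formula (1) follows from (2), (3), and Lemma 2.3(a). In particular, the map is injective.

For surjectivity, let $\mathcal A$ be an antimatroid containing $E$, and define $\rhd$ from $\mathcal A$ by (1). We claim that the path construction, for any surjective labeling $\ell$, represents $\rhd$. The map $h$ is onto $E$ by Lemma 2.3(a). Given $v\in h^{-1}(V)$, choose $v'\in h^{-1}(V)$ with $\ell(v')$ minimal subject to $\ell(v')\subseteq\ell(v)$. Any $u$ with $u\succ v'$ satisfies $u\succ v$ and dominates $h^{-1}(V)$. Consequently, $h^{-1}(U)\succ^s h^{-1}(V)$ iff $U\ne\emptyset$ and every path with end in $V$ properly contains a path with end in $U$. By Lemma 2.3(b), this is the condition in (1), which proves the claim.

Since $\rhd$ has a representation, it is admissible. By (1), $X\in\mathcal A_\rhd$ iff every $a\in X$ is the end of a path of $\mathcal A$ contained in $X$. By Lemma 2.3(a) and closure under unions, this holds iff $X\in\mathcal A$. ∎

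**Proposition 2.5:** *Let $\rhd$ be admissible on $2^E$, and let $h:W'\to E$ be a surjection. Some partial preorder makes $(W',h)$ a representation of $\rhd$ iff, for each $a\in E$, the set $h^{-1}(a)$ has at least as many elements as $\mathcal A_\rhd$ has paths with end $a$.*

**Proof:** If the inequalities hold, let $\ell$ map each $h^{-1}(a)$ onto the paths with end $a$. The preceding proof shows that the path construction represents $\rhd$.

Conversely, take a representation, fix $a\in E$, and put $A=h^{-1}(a)$. We may assume that $A$ is finite. For each $\succ$-maximal element $w$ of $A$, let
$$X_w=\{a\}\cup\{h(u):u\succ w\}.$$
Every $v\in A$ has a maximal $w\in A$ with $w\succeq v$, and any world strictly above a maximal $w$ dominates $A$. So, for a set $X$ containing $a$, the relation $(E-X)\rhd a$ fails iff $X$ contains some $X_w$. By (1), it also fails iff $X$ contains a path with end $a$. The minimal sets $X\ni a$ for which it fails are therefore the paths with end $a$, and each of them is some $X_w$. Hence there are at most $|A|$ such paths. ∎

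**Theorem 2.7:** *Let $1\le k\le n$ and $m=\lfloor(n-k)/2\rfloor$. The maximum of $p(T)$ over all $k$-towers on an $n$-element set is $f(n,k)=m+\sum_{i=m+1}^{m+k}\binom ni$.*

**Proof:** Only the upper bound remains. We prove it through three lemmas. It is convenient to allow the empty tower, which has no paths, and to use the formula for $f(n,k)$ also when $k=0$. Put
$$S(n,k,r)=\sum_{i=r+1}^{r+k}\binom ni .$$
For $n,k,r\ge1$, Pascal's rule gives
$$S(n,k,r)=S(n-1,k+1,r-1)+S(n-1,k-1,r).\tag{4}$$

If $\mathcal A$ is an antimatroid on $E$ and $\{x\}\in\mathcal A$, define
$$\mathcal A^0=\{X\subseteq E-x:X\in\mathcal A\},\qquad \mathcal A^1=\{X\subseteq E-x:X+x\in\mathcal A\}.$$
Closure under unions gives $\mathcal A^0\subseteq\mathcal A^1$. Both families are antimatroids on $E-x$. The only point that needs checking is the deletion property for $\mathcal A^1$. For this, take a sequence of feasible sets growing one element at a time from $\emptyset$ to $X+x$, and remove $x$ from every term.

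Let $T=(\mathcal A_1,\dots,\mathcal A_k)$ be a tower with $k\geq 1$ and $\{x\}\in\mathcal A_1$. *Splitting $T$ at $x$* gives three towers on $E-x$:
$$T^0=(\mathcal A_1^0,\dots,\mathcal A_k^0),\qquad T^+=(\mathcal A_1^0,\dots,\mathcal A_k^0,\mathcal A_k^1),\qquad T^-=(\mathcal A_1^1,\dots,\mathcal A_{k-1}^1).$$
Let $\mathcal R$ be the family of paths of $\mathcal A_k^1$ that belong neither to $\mathcal A_k^0$ nor to any member of $T^-$.

**Lemma A.1:** *The families $\mathcal P(T^0)$ and $\mathcal R$ are disjoint subfamilies of $\mathcal P(T^+)$. Every member of $\mathcal P(T)$ other than $\{x\}$ is of one of the following kinds:*

1. *a member of $\mathcal P(T^0)$;*
2. *a set $Q+x$ with $Q\in\mathcal R$;*
3. *a set $Q+x$ with $Q\in\mathcal P(T^-)-\mathcal A_1^0$.*

**Proof:** The first assertion holds because $\mathcal P(T^0)\subseteq\mathcal A_k^0$. Let $P\ne\{x\}$ be a path of $\mathcal A_i$. If $x\notin P$, then $P$ is a path of $\mathcal A_i^0$.

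Otherwise $P=Q+x$ for a nonempty $Q\in\mathcal A_i^1$. Some $y\in Q$ has $Q-y\in\mathcal A_i^1$, and any such $y$ is the end of $P$. Hence $Q$ is a path of $\mathcal A_i^1$. Since $x$ is not the end of $P$, we have $Q\notin\mathcal A_i^0$, and so $Q\notin\mathcal A_1^0$. If $i<k$, then $P$ is of the third kind. If $i=k$, then either $Q\in\mathcal R$, or $Q$ belongs to a member of $T^-$. In the latter case $Q$ is a path of that member by Lemma 2.3(c), and $P$ is again of the third kind. ∎

For $r\ge0$, call an antimatroid on $E$ *$r$-full* if it contains every $X\subseteq E$ with $|E-X|<r$. Every antimatroid is $0$-full. For $r\ge1$ and $\{x\}\in\mathcal A$, the definitions give
$$\mathcal A\text{ is }r\text{-full}\quad\text{iff}\quad\mathcal A^0\text{ is }(r-1)\text{-full and }\mathcal A^1\text{ is }r\text{-full}.\tag{5}$$
The next lemma limits the number of new paths that can appear above a sufficiently full antimatroid.

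**Lemma A.2:** *Let $T$ be a $k$-tower on an $n$-element set, and let $\mathcal B$ be an $r$-full antimatroid contained in every member of $T$. If $n\le 2r+k$, then $|\mathcal P(T)-\mathcal B|\le S(n,k,r)$.*

**Proof:** We use induction on $n$. If $n=0$ or $k=0$, there are no paths. If $r=0$, then $k\ge n$, so $S(n,k,0)=2^n-1$ and the bound is trivial.

Otherwise the ground set is a nonempty member of $\mathcal B$, so $\mathcal B$ contains a singleton $\{x\}$. Split $T$ and $\mathcal B$ at $x$. The family $\mathcal R$ is disjoint from $\mathcal B^0$, since $\mathcal B^0\subseteq\mathcal A_k^0$. So Lemma A.1 gives
$$|\mathcal P(T)-\mathcal B|\le|\mathcal P(T^+)-\mathcal B^0|+|\mathcal P(T^-)-\mathcal B^1|.$$
By (5), $\mathcal B^0$ is $(r-1)$-full and $\mathcal B^1$ is $r$-full. They are contained in every member of $T^+$ and of $T^-$, respectively. Also
$$n-1\le 2(r-1)+(k+1)=2r+(k-1).$$
Thus the induction hypothesis applies to both terms, and (4) completes the proof. ∎

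We now set up the main induction. For a $k$-tower $T=(\mathcal A_1,\dots,\mathcal A_k)$ on $n$ elements, with $1\le k\le n$, write
$$n-k=2m+\epsilon,\qquad\epsilon\in\{0,1\}.$$
Let $s$ be the number of singletons in $\mathcal A_1$, and put
$$d=m+1-s,\qquad\delta(T)=f(n,k)-p(T).$$
The first member of the tower $(\mathcal G_m,\dots,\mathcal G_{m+k-1})$ has $m+1$ singletons, so $d$ measures the shortage of singletons relative to that example. For $d\ge1$, define
$$\lambda_0(k,d)=(d-1)(k+d-1)+1,\qquad\lambda_1(k,d)=d(k+d-1).$$
Both quantities are positive and nondecreasing in $k$.

**Lemma A.3:** *With this notation:*

*(a) $\delta(T)\ge0$.*

*(b) If $d\ge1$, then $\delta(T)\ge\lambda_\epsilon(k,d)$.*

*(c) If $\epsilon=0$ and $\delta(T)=0$, then $\mathcal A_i$ is $(m+i)$-full for $i=1,\dots,k$.*

**Proof:** We prove the three statements together, by induction on $n$ and, for fixed $n$, on $k$. When $d\ge1$, it is enough to prove (b), since (b) implies (a) and makes (c) vacuous.

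*Case 1: $s=0$.* Here $\mathcal A_1=\{\emptyset\}$ and $d=m+1$. Discarding $\mathcal A_1$ gives $p(T)\le f(n,k-1)$. This follows from the induction hypothesis if $k\ge2$, and from $p(T)=0$ if $k=1$.

We use the inequality $\binom{i+j}{i}\ge ij+1$, obtained by counting one $i$-subset and the subsets that differ from it by a single exchange. If $\epsilon=0$, then $f(n,k-1)=m+S(n,k-1,m)$ and $n=m+(m+k)$, so
$$\delta(T)\ge\binom n{m+k}\ge m(m+k)+1=\lambda_0(k,d).$$
If $\epsilon=1$, then $f(n,k-1)=m+1+S(n,k-1,m+1)$ and $n=(m+1)+(m+k)$, so
$$\delta(T)\ge\binom n{m+1}-1\ge(m+1)(m+k)=\lambda_1(k,d).$$

*Case 2: $s\ge1$ and $m=0$.* Here $d\le0$, so (b) is vacuous, and $f(n,k)=2^n-1-\epsilon$. If some nonempty set is missing from $\mathcal P(T)$, then $\delta(T)\ge1-\epsilon$. This proves (a) and makes (c) vacuous.

Suppose instead that every nonempty $X$ is in $\mathcal P(T)$, and let $t(X)$ be the least $i$ with $X\in\mathcal A_i$. By Lemma 2.3(c), $X$ is a path of $\mathcal A_{t(X)}$. If $|X|\ge2$, choose $y\in X$ other than its end. Then $X-y\notin\mathcal A_{t(X)}$, so $t(X)<t(X-y)$. Singletons have $t\le k$, so induction on $|X|$ gives
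$$t(X)\le k+1-|X|.$$
Taking $X=E$ shows that $k=n$. Thus $\epsilon=0$ and $\delta(T)=0$. The displayed bound now reads $t(X)\le|E-X|+1$, so each $\mathcal A_i$ is $i$-full. This proves (a) and (c).

Cases 1 and 2 include the base case $n=1$.

*Case 3: $s\ge1$ and $m\ge1$.* Choose $\{x\}\in\mathcal A_1$ and split $T$ at $x$. The antimatroid $\mathcal A_1^0$ has exactly $s-1$ singletons. The resulting towers are on $n-1\geq k+1$ elements, and the induction hypothesis applies to them with the following parameters.

| tower | length | value of $m$ | value of $\epsilon$ | value of $d$ |
|---|---|---|---|---|
| $T^+$ | $k+1$ | $m-1$ | $\epsilon$ | $d$ |
| $T^-$, if $k\ge2$ | $k-1$ | $m$ | $\epsilon$ | not needed |
| $T^0$, if $\epsilon=0$ | $k$ | $m-1$ | $1$ | $d$ |

First suppose $k=1$. Lemma A.1 gives $p(T)\le1+p(T^+)$, and (4) gives $f(n,1)=1+f(n-1,2)$. Hence $\delta(T)\ge\delta(T^+)$, which proves (a) and (b). If $\epsilon=0$ and $\delta(T)=0$, then $\delta(T^+)=0$. By (c) for $T^+$, the antimatroid $\mathcal A_1^0$ is $m$-full and $\mathcal A_1^1$ is $(m+1)$-full. Now (5) proves (c).

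From now on suppose $k\ge2$. The $s-1$ singletons of $\mathcal A_1^0$ are paths of $\mathcal A_1^1$, so they belong to $\mathcal P(T^-)\cap\mathcal A_1^0$. Lemma A.1 therefore gives
$$p(T)\le1+p(T^0)+|\mathcal R|+p(T^-)-(s-1).$$
By (4),
$$f(n,k)=f(n-1,k+1)+f(n-1,k-1)-(m-1).$$
Put $\gamma=f(n-1,k+1)-p(T^0)-|\mathcal R|$. Subtracting the first display from the second, and using the first assertion of Lemma A.1, we obtain
$$\delta(T)\ge\gamma+\delta(T^-)-d,\qquad\gamma\ge\delta(T^+).\tag{6}$$
There are four possibilities.

(i) *$d\le0$.* Then (b) is vacuous, and (a) follows from (6). If $\epsilon=0$ and $\delta(T)=0$, then (6) forces $\delta(T^+)=\delta(T^-)=0$. By (c) for $T^+$, each $\mathcal A_i^0$ is $(m+i-1)$-full, and $\mathcal A_k^1$ is $(m+k)$-full. By (c) for $T^-$, each $\mathcal A_i^1$ with $i<k$ is $(m+i)$-full. Now (5) proves (c) for $T$.

(ii) *$d\ge1$ and $\epsilon=1$.* By (6), (b) for $T^+$, and (a) for $T^-$,
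$$\delta(T)\ge\lambda_1(k+1,d)-d=\lambda_1(k,d).$$

(iii) *$d\ge1$, $\epsilon=0$, and $\delta(T^-)\ge1$.* By (6) and (b) for $T^+$,
$$\delta(T)\ge\lambda_0(k+1,d)+1-d=\lambda_0(k,d).$$

(iv) *$d\ge1$, $\epsilon=0$, and $\delta(T^-)=0$.* By (c) for $T^-$, the antimatroid $\mathcal A_{k-1}^1$ is $(m+k-1)$-full. Apply Lemma A.2 to the $1$-tower $(\mathcal A_k^1)$ with $\mathcal B=\mathcal A_{k-1}^1$. Its hypothesis holds, because $n-1=2m+k-1\le2(m+k-1)+1$. We get
$$|\mathcal R|\le\binom{n-1}{m+k}=f(n-1,k+1)-f(n-1,k).$$
Hence $\gamma\ge\delta(T^0)$. By (6) and (b) for $T^0$,
$$\delta(T)\ge\lambda_1(k,d)-d=(d-1)(k+d-1)+(k-1)\ge\lambda_0(k,d),$$
where the last step uses $k\ge2$. This completes the induction. ∎

Lemma A.3(a) is the upper bound required for Theorem 2.7. ∎

**Theorem 3.1:** *For $q$ primitive propositions, AX is sound and complete with respect to the preferential structures that have at most $N(2^q)$ worlds and at most $b(2^q)$ worlds per truth assignment. Completeness fails if either bound is lowered, even if the other is dropped.*

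**Proof:** Soundness holds for all structures, because $\succ^s$ is admissible and $K\varphi$ says that $\varphi$ is true at every world.

For completeness, let $\sigma$ be consistent, and extend it to a maximal consistent set $\Gamma$. Let $\Sigma$ be the set of truth assignments to $\Phi$. For $U\subseteq\Sigma$, let $\varphi_U$ be a propositional formula true exactly on $U$. Define $U\rhd V$ to mean $(\varphi_U\gg\varphi_V)\in\Gamma$. By Gen and L4, this relation is orderly and does not depend on the choice of the formulas $\varphi_U$. By L2 and L3, it is irreflexive and qualitative.

Call $Z\subseteq\Sigma$ *null* if $Z\rhd\emptyset$ fails. Axiom L4 says that
$$\text{if }U\rhd V\text{, and }U-U'\text{ and }V'-V\text{ are null, then }U'\rhd V'.\tag{7}$$
The empty set is null, and so is every subset of a null set. If $Z$ and $Z'$ are null, then so is $Z\cup Z'$, since otherwise (7) would give $Z\rhd\emptyset$. Let $E$ be the set of $\alpha\in\Sigma$ such that $\{\alpha\}$ is not null. Then $\Sigma-E$ is null, so (7) gives
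$$U\rhd V\quad\text{iff}\quad(U\cap E)\rhd(V\cap E).$$

If $E=\emptyset$, then $\Gamma$ contains no formula $\varphi\gg\psi$, and the empty structure satisfies $\Gamma$. Otherwise the restriction of $\rhd$ to $2^E$ is admissible. Take the representation supplied by Theorem 2.8(a), and give each world $w$ the truth assignment $h(w)$. The resulting structure satisfies exactly those formulas $\varphi\gg\psi$ that lie in $\Gamma$, so it satisfies $\sigma$. It meets both size bounds, because $|E|\le2^q$ and the functions $N$ and $b$ are nondecreasing.

For optimality, let $n=2^q$, identify $\Sigma$ with $\{1,\dots,n\}$, and take the admissible relation $\rhd$ with $\mathcal A_\rhd=\mathcal G_{\lfloor(n-1)/2\rfloor}$. Let $\tau$ be the conjunction, over all $U,V\subseteq\Sigma$, of $\varphi_U\gg\varphi_V$ when $U\rhd V$ and of its negation otherwise. The conjuncts $\varphi_{\{\alpha\}}\gg\varphi_\emptyset$ force every truth assignment to occur. So the structures satisfying $\tau$ are exactly the representations of $\rhd$.

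In particular $\tau$ is satisfiable, and AX does not prove $\neg\tau$. By Example 2.6 and Proposition 2.5, every structure satisfying $\tau$ has at least $N(n)$ worlds, and at least $b(n)$ of them carry the $n$th truth assignment. If either bound is lowered, $\neg\tau$ becomes valid, and completeness fails. ∎
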